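\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Sampling from Mode Coverage under Bounded Cut Information\\ via Splicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mode search can supply a Boltzmann generator with samples from every mode of the target, but these samples have wrong weights and an unknown density. We introduce the spliced sweep, a particle algorithm that corrects them using energy evaluations. It grows configurations one coordinate at a time and scores each partial configuration by completing it with the biased samples. Suppose that, outside a set of target mass $\delta$, the target is at most $C$ times the biased distribution, its one-coordinate conditional densities are at most $q$, and the pointwise mutual information across each cut of a given ordering of the $d$ coordinates is at most $\log r$. Then $\poly(d,q,r,C,1/\eps)$ biased samples and energy evaluations give a fresh target sample and the normalizing constant with error $O(\delta+\eps)$, and an autoregressive generator with error $O(d(\delta+\eps))$. We assume no mixing, convexity or model class, and the number of modes may be exponential. Polynomial dependence on $r$ and on $C$ is necessary. For two-dimensional nearest-neighbor models with finitely many spin values or bounded couplings, it is enough to bound the information across a strip of logarithmic width. If such a Gibbs measure is a mixture of polynomially many phases whose correlations decay exponentially in total variation, then one configuration drawn from each phase suffices to sample it and to estimate its partition function in polynomial time.
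\end{abstract}

\section{Introduction}
\label{sec:intro}

To sample a multimodal distribution $\pi\propto\exp(-U)$, one has to find its modes and then give each of them the correct weight. A Boltzmann generator \citep{noe} attempts both with a normalizing flow $G$, whose inverse carries a simple source $\pi_0\propto\exp(-U_0)$ to a distribution $\nu$ with a known density. The log-ratio $z=\log(\pi/\nu)$ then provides importance weights. When the flow misses a mode, the observed weights can be nearly constant, so the effective sample size (ESS) is high although the samples are wrong.

\citet{feng} call this a fake ESS and address it by separating the two tasks. Their quench and temper (QT) construction scatters source samples, descends into the basins of $U$, and runs a short Langevin chain. The resulting distribution $\hat\pi$ is meant to reach every mode, with no claim about the weights. Their KLXX loss penalizes differences of $z$ under a mixture containing $\hat\pi$. In their experiments, which include a $\phi^4$ lattice with two phases, this recovers the mode weights. Their theory concerns the loss on the space of densities, and an inference bound whose constant is exponential in the number of stages. It leaves open the question behind the method: \emph{when do energy evaluations turn mode coverage into correct samples at polynomial cost?}

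There are three obstacles. First, the density of $\hat\pi$ is unknown, so its samples cannot be reweighted. Second, reweighting a flow fitted to them takes about $\exp(\KL(\pi\|\nu))$ samples \citep{chatterjee}, and a small error in every coordinate makes this exponential in $d$. Third, guarantees based on Markov chains require mixing within each mode and have a cost that grows with the number of modes. A product of $d$ double wells already has $2^d$ modes.

We use the samples of $\hat\pi$ only to complete partial configurations. A particle that has its first $j$ coordinates is joined to the remaining coordinates of a QT sample, and the energy of this \emph{splice} helps decide whether the particle survives. The cost is controlled by the log-ratio between the target and the distribution of a splice of two independent target samples. We call this log-ratio the \emph{cut information}. It can be small when the barriers are high and $\KL(\pi\|\pi_0)$ is of order $d$. We prove four results.

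\begin{enumerate}
\item \emph{Coverage suffices when the cut information is logarithmic.} Assume that, outside target mass $\delta$, we have $\pi\le C\hat\pi$, the one-coordinate conditional densities are at most $q$, and the cut information is at most $\log r$. Then $O(qd^3r^2C^3\eps^{-4}\log^2(d/\eps))$ energy evaluations give a sample and the normalizing constant with error $O(\delta+\eps)$ (Theorem~\ref{thm:main}). All but a $1/C$ fraction of $\hat\pi$ may be arbitrary.

\item \emph{Neither coverage nor the information bound can be dropped.} In the worst case over this class, and for large enough $d$, every algorithm needs $\Omega(r)$ and $\Omega(C)$ oracle calls (Theorem~\ref{thm:lower}).

\item \emph{The same run gives a Boltzmann generator.} Under the same assumptions, the particles define an autoregressive density at expected total variation distance $O(d(\delta+\eps))$ from the target (Theorem~\ref{thm:generator}).

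\item \emph{In two dimensions, one configuration per phase suffices.} Consider a nearest-neighbor model with a bounded number of spin values on a planar graph or a torus, or with bounded couplings on a torus. Suppose its Gibbs measure is a mixture of polynomially many phases, with correlations decaying at a fixed exponential rate in total variation. Then an unlabeled list containing one draw from each phase allows sampling and partition function estimation in polynomial time (Theorem~\ref{thm:lattice}). No symmetry, monotonicity, translation invariance or Peierls condition is required.
\end{enumerate}

Coverage is a hypothesis throughout: we do not prove that QT attains it. The results concern a new algorithm, and say nothing about gradient training of KLXX.

Section~\ref{sec:construction} gives the algorithm and discusses earlier work. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:generator} builds the generator. Section~\ref{sec:models} treats multi-well and lattice models, and Section~\ref{sec:conclusions} concludes. The proofs are in Appendices~\ref{app:sweep}--\ref{app:models}.

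\section{Construction of the spliced sweep}
\label{sec:construction}

\subsection{One particle system, many anchors}

Let $\Omega=E_1\times\dots\times E_d$, $d\ge2$, be a product of standard Borel spaces. The source is a product $\pi_0=\mu_1\otimes\dots\otimes\mu_d$ of probability measures that we can sample. We can evaluate $f=\exp(U_0-U):\Omega\to[0,\infty)$, and
\[
\pi(x)=f(x)/Z,\qquad Z=\int f\,\D\pi_0\in(0,\infty).
\]
All densities, including marginal and conditional ones, are taken with respect to the corresponding factors of $\pi_0$. The arguments indicate which marginal is meant, as in $\pi(x_{\le j})$. We write $\TV$ for the total variation distance, normalized to lie in $[0,1]$.

Fix integers $s_1\le\dots\le s_{d-1}$ with $j\le s_j\le d$. \emph{Cut $j$} divides a configuration into its \emph{head} $x_{\le j}$, its \emph{buffer} $x_{j+1},\dots,x_{s_j}$, and its \emph{tail} $x_{>s_j}$. For a head $x$ and a tail $y$, the \emph{splice kernel} is
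\begin{equation}
K_j(x,y)=\int f(x,u,y)\,\pi_0(\D u)=Z\,\pi(x,y),
\label{eq:kernel}
\end{equation}
which we assume finite. The basic case has no buffers: $s_j=j$, and $K_j$ is one evaluation of $f$. Buffers are used only for the lattice models of Section~\ref{subsec:lattice}. We set
\begin{equation}
\pi(x\mid y)=\frac{\pi(x,y)}{\pi(y)},\qquad c_j(x,y)=\frac{\pi(x,y)}{\pi(x)\,\pi(y)},
\label{eq:information}
\end{equation}
with the value zero when a denominator is zero or infinite. The \emph{cut information} is $\log c_j$. Its mean under $\pi$ is the mutual information between head and tail.

The algorithm receives a list of configurations $\hat y^1,\dots,\hat y^m$, called \emph{anchors}, such as QT samples. Write $y_j^a$ for the tail of $\hat y^a$ at cut $j$. At step $j$, Algorithm~\ref{alg:sweep} holds a \emph{pool} of $N$ weighted heads $(X_j^i,W_j^i)$. Every anchor controls an equal share of the offspring and distributes it among the heads that fit its tail. A run uses at most $dNm$ evaluations of the kernels and of $f$.

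\begin{algorithm}[htb]
\caption{Spliced sweep}
\label{alg:sweep}
\KwInput{source factors $\mu_j$; $f$ and the kernels $K_j$; anchors $\hat y^1,\dots,\hat y^m$; pool size $N$}
\KwOutput{an estimate $\hat Z$ and one configuration}
Draw $X_1^i\sim\mu_1$ independently and set $W_1^i=1/N$, for $i=1,\dots,N$\;
\For{$j=1,\dots,d-1$}{
\tcp{splice}
Set $P_j^{i,a}=W_j^iK_j(X_j^i,y_j^a)\big/\sum_lW_j^lK_j(X_j^l,y_j^a)$, or $1/N$ if the denominator is zero\;
Set $p_j^i=\frac1{2N}+\frac1{2m}\sum_{a=1}^mP_j^{i,a}$\;
\tcp{resample and extend}
\For{$n=1,\dots,N$, independently}{
Draw a parent $i$ with probability $p_j^i$, and draw $\zeta\sim\mu_{j+1}$\;
Set $X_{j+1}^n=(X_j^i,\zeta)$ and $W_{j+1}^n=W_j^i/(Np_j^i)$\;
}}
Set $\hat Z=\sum_iW_d^if(X_d^i)$\;
\Return $\hat Z$, and $X_d^i$ with probability $W_d^if(X_d^i)/\hat Z$ (any point if $\hat Z=0$)\;
\end{algorithm}

\subsection{Comparison to related works}

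The algorithm is built from familiar operations. Growing weighted configurations goes back to \citet{rosenbluth}. Selecting them with a lookahead is the idea of auxiliary and twisted particle filters \citep{pitt,lin,guarniero}. Flat-histogram chain growth normalizes its strata by running estimates \citep{prellberg}. Heads are joined to reference tails in ancestor sampling \citep{lindsten} and in tensor-train cross approximation \citep{oseledets,dolgov}.

Our proof uses the change of measure of conditional sequential Monte Carlo (SMC) \citep{adh}. For a fixed Feynman--Kac model with suitable uniform bounds, it is known that a number of particles linear in the number of steps suffices \citep{cerou,alv}. In our setting the lookahead is assembled from biased samples. Its normalizers are estimated by the same particles, and some of these estimates can be wrong by exponential factors. The contribution is to show that the sweep tolerates this, and that coverage and cut information produce a good enough lookahead.

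For multimodal sampling with advice, \citet{koehler} start a Markov chain from exact target samples, whose weights are already correct, and assume a higher-order spectral gap. \citet{lee} learn the weights from one point per mode. They assume that each component, when tilted toward its point, satisfies a Poincar\'e inequality and keeps a non-negligible share of the tilted mass. Their problem is the closest to ours, and their cost is polynomial in the number of modes. The SMC bounds of \citet{mathews} also rely on local mixing. Our assumptions are incomparable with these. We allow exponentially many modes and require no mixing, but a Gaussian with a generic covariance has large cut information.

\citet{kakade} and \citet{liu} learn distributions of low rank across every cut from conditional queries. Such a query integrates out the remaining coordinates, which an energy evaluation does not do. Small cut information is also a weaker requirement than low rank (Proposition~\ref{prop:rank}).

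On planar graphs, \citet{yin} obtain approximate counting from strong spatial mixing. On the square lattice, \citet{mos} deduce strong mixing on squares from weak mixing. Both hypotheses are uniform over boundary conditions and exclude phase coexistence. At coexistence, contour expansions give algorithms at very low temperature or for Potts models with many colors \citep{helmuth,borgs}. \citet{gheissari} use spatial mixing within a phase and the monotonicity of the random-cluster model, and estimate the phase weights along a path in the edge parameter. \citet{galanis} also assemble a global sampler from samplers for two phases. Theorem~\ref{thm:lattice} needs samples from the phases and is limited to two dimensions. In return it applies to general Hamiltonians, and its decay hypothesis concerns only the measure being sampled. Table~\ref{tab:methods} lists the inputs and assumptions.

\begin{table}[htb]
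\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
method & input & main assumption\\
\midrule
importance sampling & energy, proposal density & weights polynomially bounded\\
\citet{koehler} & energy, exact samples & higher-order spectral gap\\
\citet{lee} & energy, one point per mode & mixing of tilted components\\
\citet{liu} & conditional samples & low rank\\
\citet{yin} & planar Hamiltonian & strong spatial mixing\\
Theorem~\ref{thm:main} & energy, biased covering samples & logarithmic cut information\\
Theorem~\ref{thm:lattice}(ii) & 2D Hamiltonian, one draw per phase & correlation decay in the phases\\
\bottomrule
\end{tabular}
\caption{Inputs and main assumptions of polynomial-cost guarantees.}
\label{tab:methods}
\end{table}

\section{Analysis of the spliced sweep}
\label{sec:analysis}

We first bound the error for a fixed list of anchors, then draw the anchors from a biased distribution, and finally give the lower bounds. Throughout, $\tilde\pi$ is the law of the returned configuration \emph{given the anchors}. Repeated runs with one list give independent draws from $\tilde\pi$.

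\subsection{Principle of anchor domination}

For constants $q,A\ge1$, consider two conditions on a configuration $x$:
\begin{align}
\pi(x_j\mid x_{<j})&\le q &&(1\le j\le d),\tag{Q}\label{Q}\\
\pi(x_{\le j})&\le\frac Am\sum_{a=1}^m\pi(x_{\le j}\mid y_j^a)&&(1\le j<d).\tag{D}\label{Dom}
\end{align}
Condition \eqref{Q} allows one coordinate to be proposed from the source. It always holds if each $\mu_j$ is uniform on at most $q$ values. Condition \eqref{Dom} asks that each head of $x$ be plausible with some anchor as its boundary condition. Different cuts may use different anchors.

\begin{theorem}
\label{thm:sweep}
Fix the anchors and $\eps\in(0,1)$. Let $\delta$ be the $\pi$-probability that \eqref{Q} or \eqref{Dom} fails. If
\[
N\ge192\,Aqd^2\eps^{-2}\max(m,16\eps^{-2}),
\]
then $\E\hat Z=Z$ and
\[
2\,\TV(\tilde\pi,\pi)\le\E|\hat Z/Z-1|\le2\delta+\eps .
\]
\end{theorem}

Appendix~\ref{app:sweep} contains the proof. The mixture in \eqref{Dom} involves the unknown normalizers $Z\pi(y_j^a)$, and computing them is a problem of the same kind as computing $Z$. The algorithm substitutes the denominators of $P_j^{i,a}$, and the proof never shows that these are accurate. An underestimate cannot take offspring away from the other anchors, since each anchor has a fixed share. An overestimate can starve a head that matters, but a first-moment bound makes large overestimates rare. This bound involves the $j$ earlier steps only through a sum of terms of order $1/N$, so no product of stage errors appears.

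\begin{remark}
The sweep can replace the reweighting step of a trained flow with a product source: take $f=\exp(z\circ G^{-1})$ and map the output back by $G^{-1}$. Write $z$ also for $\log f$. Suppose that changing one coordinate changes $z$ by at most $\log q$, and that at every cut without buffers
\[
|z(x,y)+z(x',y')-z(x,y')-z(x',y)|\le I .
\]
Then \eqref{Q} holds, and $\pi(x\mid y')\le e^I\pi(x\mid y)$ for all $y,y'$. Averaging over $y'$ gives \eqref{Dom} with $A=e^I$ for any single anchor, so the cost is $O(e^Iqd^3\eps^{-4})$. If $z$ is a sum of $d$ identical nonconstant one-coordinate errors, then $I=0$, while the ESS is exponentially small in $d$.
\end{remark}

\subsection{Accuracy under biased samples}

Let $\hat\pi$ be any distribution on $\Omega$ that we can sample. Its density is never used and need not exist.

\begin{theorem}
\label{thm:main}
Let $q,r,C\ge1$ and $\eps\in(0,1)$. Suppose there is a set $S$ with $\pi(S)\ge1-\delta$ such that \eqref{Q} holds on $S$ and
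\begin{gather}
c_j(x_{\le j},x_{>s_j})\le r\qquad(x\in S,\ 1\le j<d),\tag{I}\label{I}\\
\pi(\,\cdot\cap S)\le C\,\hat\pi(\cdot).\tag{C}\label{C}
\end{gather}
Run Algorithm~\ref{alg:sweep} with $m$ independent anchors from $\hat\pi$, where
\[
m=\lceil32\,rC\log(d/\eps)\rceil,\qquad N=\bigl\lceil1536\,Cqd^2\eps^{-2}\max(m,16r\eps^{-2})\bigr\rceil .
\]
Then
\[
2\,\E\,\TV(\tilde\pi,\pi)\le\E|\hat Z/Z-1|\le8\delta+3\eps .
\]
Without buffers, the run uses $O(qd^3r^2C^3\eps^{-4}\log^2(d/\eps))$ evaluations of $f$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Condition \eqref{C} expresses coverage with wrong weights. For instance, if $\pi$ is a mixture of $k$ components and $\hat\pi$ gives them equal weights, it holds with $C=k$, whatever the true weights are. The exceptional mass $\delta$ enters with an absolute constant, although there are $d-1$ cuts.

\subsection{Necessity of the two hypotheses}

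\begin{theorem}
\label{thm:lower}
Let $\Omega=\{0,1\}^d$, with the uniform source and no buffers. Suppose an algorithm makes at most $n$ calls in total to $f$ and to a sampler for $\hat\pi$. Suppose its output has law within $\TV$ distance $1/10$ of $\pi$ whenever \eqref{I} and \eqref{C} hold with $S=\Omega$.
\begin{enumerate}[(a)]
\item If $C=2$ and $r=5R$, where $R\ge4$ is a power of two with $R^3\le2^d$, then $n+1\ge R/160$.
\item If $r=4$ and $2\le C\le2^d$, then $n+1\ge2C/5$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} proves both parts. In (a) the target has two components and $\hat\pi$ samples each of them exactly, yet their weights are hard to find. Thus, at constant coverage and accuracy, the worst-case query cost on the cube is polynomial in $d$ exactly when $\log r=O(\log d)$. The upper and lower exponents of $r$ do not match.

\section{Boltzmann generator from one sweep}
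\label{sec:generator}

A Boltzmann generator also provides the density of its samples. We obtain one by keeping the pools of a sweep without buffers. Pool $j$ serves as a quadrature rule for the first $j$ coordinates:
\[
V_0=f,\qquad V_j(x_{>j})=\sum_{i=1}^NW_j^i\,f(X_j^i,x_{>j})\quad(1\le j<d).
\]
Each $V_j$ estimates $Z\pi(x_{>j})$. Drawing the coordinates in the order $x_d,\dots,x_1$ from the estimated conditionals gives the probability density
\begin{equation}
\nu(x)=\prod_{j=0}^{d-1}\frac{V_j(x_{j+1},x_{>j+1})}{\int V_j(u,x_{>j+1})\,\mu_{j+1}(\D u)},
\label{eq:generator}
\end{equation}
where a factor is replaced by one if its denominator is zero or infinite.

\begin{theorem}
\label{thm:generator}
Under the hypotheses and parameters of Theorem~\ref{thm:main}, without buffers,
\[
\E\,\TV(\nu,\pi)\le d\,(8\delta+3\eps).
\]
\end{theorem}

Appendix~\ref{app:main} includes the proof. The bound limits the target mass that the generator can miss, which the ESS does not do. If each coordinate takes at most $q$ values, a sample and its exact density cost at most $dqN$ evaluations of $f$. For real coordinates, \eqref{eq:generator} requires one-dimensional integrals.

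\section{Model problems}
\label{sec:models}

\subsection{Multi-well targets and collective variables}

\begin{proposition}
\label{prop:rank}
Suppose each cut $j$ has a probability density $\pi'_j(x,y)=\sum_{h=1}^k\alpha_h(x)\beta_h(y)$, with integrable real $\alpha_h,\beta_h$ depending on $j$. Suppose that, outside a set of $\pi$-mass $\delta_0$, we have $\pi(x,y)\le\Lambda\pi'_j(x,y)$ at all cuts. Then for every $\eta\in(0,1)$, the bound \eqref{I} holds with $r=\Lambda^2k(d/\eta)^3$ outside a set of mass $\delta_0+\eta$.
\end{proposition}

This covers products of arbitrary wells, mixtures of $k$ products, and hidden Markov models with $k$ states. It still covers them after the density is multiplied by an arbitrary function with values in $[1,\Lambda]$, which can destroy any low-rank structure.

For an example with both local and collective barriers, take the uniform source on $[0,1]^d$ and
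\[
U(x)=\sum_iu_i(x_i)+\sum_{i<l}u_{il}(x_i,x_l)+\Psi\Bigl(\sum_ig_i(x_i)\Bigr).
\]
Let the $g_i$ take values in $[0,1]^p$, let $\Psi$ be $\lambda$-Lipschitz in the maximum norm, and let $\sum_{i\le j<l}\operatorname{osc}(u_{il})\le b$ at every cut, where $\operatorname{osc}=\sup-\inf$. At cut $j$, drop the pair terms that cross it and round $\sum_{i\le j}g_i(x_i)$ down to a grid of mesh $1/\lambda$. This changes $U$ by a function of oscillation at most $b+2$. Proposition~\ref{prop:rank} therefore applies with $\delta_0=0$, $\Lambda=e^{b+2}$ and $k\le(1+\lambda d)^p$. If $U$ is $\lambda'$-Lipschitz in each coordinate, then \eqref{Q} holds with $q=\lambda'/(1-e^{-\lambda'})\le1+\lambda'$. Given coverage, for fixed $p$ and $b$, the cost is polynomial in $d,\lambda,\lambda',C$ and $1/\eps$. The algorithm does not need to know the collective variables.

\subsection{Two-dimensional lattice models: one configuration per phase}
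\label{subsec:lattice}

Let the coordinates be the sites of a graph, and let $f(x)=\exp(-\sum_{uv}\Phi_{uv}(x_u,x_v))$, with the sum over edges and known interactions $\Phi_{uv}$. For a parameter $\kappa\ge2$ we treat two cases.
\begin{itemize}
\item \emph{Finite spins.} The graph is a connected planar graph or the periodic $L\times L$ lattice, $L\ge3$. Each $\mu_v$ is uniform on at most $\kappa$ values. The $\Phi_{uv}$ take arbitrary values in $(-\infty,\infty]$.
\item \emph{Bounded couplings.} The graph is the periodic lattice. The $\mu_v$ are arbitrary and absorb the on-site potentials, and $\operatorname{osc}(\Phi_{uv})\le\log\kappa$.
\end{itemize}
The clock model of \citet{feng}, and their $\phi^4$ model restricted to a box, have bounded couplings. Time counts real arithmetic operations, evaluations of $e^{-\Phi_{uv}}$ and random draws.

The \emph{layer} of a site is its distance from a fixed root in the planar case, and from a fixed row in the periodic case. Order the sites by layer. Without buffers the cut information can be of order $L$. With \emph{buffers of width $\Delta\ge1$}, the tail of cut $j$ consists of the sites whose layer exceeds that of site $j$ by more than $\Delta$. Only information that crosses this strip then counts.

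\begin{definition}
The target is a \emph{mixture of $k$ phases} with correlation length $\ell>0$ and prefactor $\Gamma\ge1$ if $\pi=\sum_{h=1}^k\omega_h\pi^h$ for probability measures $\pi^h$ and weights $\omega_h>0$, and
\begin{equation}
\sum_{h=1}^k\omega_h\,\TV\bigl(\pi^h_{T\cup T'},\,\pi^h_T\otimes\pi^h_{T'}\bigr)\le\Gamma d^2e^{-\Delta/\ell}
\label{eq:clustering}
\end{equation}
for all $\Delta\ge1$ and all sets of sites $T,T'$ at graph distance greater than $\Delta$. The subscripts denote marginals.
\end{definition}

\begin{theorem}
\label{thm:lattice}
Consider finite spins or bounded couplings, and let $\eps\in(0,1)$. Given the parameters below, an implementation of the spliced sweep has the following guarantees.
\begin{enumerate}[(i)]
\item Suppose \eqref{I} and \eqref{C} hold for buffers of width $\Delta$, with $\pi(S)\ge1-\delta$. With anchors drawn from $\hat\pi$, it runs in time $\poly(d,r,C,1/\eps)\,\kappa^{O(\Delta)}$, and $\E|\hat Z/Z-1|\le8\delta+4\eps$.
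\item Suppose $\pi$ is a mixture of $k$ phases. Suppose a random list of $m$ anchors contains, for each $h$, a configuration whose law is within $\TV$ distance $\gamma$ of $\pi^h$. Then it runs in time
\[
\poly(m,k,\kappa)\,(\Gamma d/\eps)^{O(1+\ell\log\kappa)},
\]
and $\E|\hat Z/Z-1|\le2\gamma+\eps$.
\end{enumerate}
In both parts, $\E\,\TV(\tilde\pi,\pi)\le\frac12\E|\hat Z/Z-1|$.
\end{theorem}

Appendix~\ref{app:models} proves Proposition~\ref{prop:rank} and Theorem~\ref{thm:lattice}. Part (i) needs no decomposition into phases. In part (ii), the algorithm knows neither the weights $\omega_h$ nor which anchor belongs to which phase. The phases may overlap, the anchors may be dependent, and the other anchors may be arbitrary. Condition \eqref{eq:clustering} describes the behavior expected away from critical points, including at first-order transitions. We do not verify it for the $\phi^4$ or clock Hamiltonians.

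\begin{remark}
The anchors cannot be omitted from part (ii) unless $\mathrm{NP}=\mathrm{RP}$. The Cook--Levin tableau encodes a Boolean formula as a model with finite spins on a square grid, with one allowed configuration per satisfying assignment. If the assignment is unique, then $\pi$ is a point mass, hence a single phase with no correlations. A polynomial-time sampler would find that assignment, which implies $\mathrm{NP}=\mathrm{RP}$ \citep{valiant}.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Samples that cover the target can be corrected at polynomial cost when the cut information is logarithmic and the one-coordinate conditionals are polynomially bounded. The spliced sweep does this without knowing the density of those samples and without running a Markov chain. The lower bounds show that coverage alone is not enough. For the two-dimensional models considered, the hypotheses can be replaced by correlation decay within the phases and one draw from each phase.

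The polynomial bounds are large, and we report no numerical experiments. The optimal exponent of $r$, which lies between one and two, is open. So is the case of an unknown coordinate ordering. In three dimensions the buffers become slabs, which our method cannot integrate in polynomial time.

\appendix

\section{Proof of the error bound under anchor domination}
\label{app:sweep}

The anchors are fixed in this appendix. For use in Appendix~\ref{app:models}, we prove Theorem~\ref{thm:sweep} for every \emph{admissible} selection rule. This means that the probability vector $p_j$ is a measurable function of pool $j$ with
\begin{equation}
p_j^i>0,\qquad p_j^i\ge\frac1{6m}\sum_{a=1}^mP_j^{i,a}.
\label{eq:admissible}
\end{equation}

\subsection{Notation and the distinguished particle}

For a function $\varphi\ge0$ of the first $j$ coordinates, put $M_j(\varphi)=\sum_iW_j^i\varphi(X_j^i)$. For $l\le j$, let $\varphi^{(l)}$ be the integral of $\varphi$ over coordinates $l+1,\dots,j$ against the source.

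Given a head $x=(x_1,\dots,x_j)$, define a modified run with law $\mathbb P^x$ and expectation $\E^x$. Draw independent uniform labels $i_1,\dots,i_j\in\{1,\dots,N\}$ and set $X_1^{i_1}=x_1$. At step $l<j$, give particle $i_{l+1}$ the parent $i_l$ and the new coordinate $x_{l+1}$. All other draws, and all weights, follow the algorithm. The distinguished particle in pool $l$ is then $x_{\le l}$, and its weight $w_l$ satisfies
\begin{equation}
w_1=1/N,\qquad w_{l+1}=w_l/(Np_l^{i_l}).
\label{eq:spine}
\end{equation}
The first lemma is the conditional SMC identity of \citet{adh}, written for our selection rule.

\begin{lemma}
\label{lem:change}
For $\varphi\ge0$ and any function $F\ge0$ of the first $j$ pools,
\[
\E[M_j(\varphi)F]=\int\varphi(x)\,\E^x[F]\,\pi_0(\D x).
\]
In particular, $\E M_j(\varphi)=\int\varphi\,\D\pi_0$. Of \eqref{eq:admissible}, only positivity is needed.
\end{lemma}

\begin{proof}
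Expand over ancestral lines:
\[
M_j(\varphi)=N^{-j}\sum_{i_1,\dots,i_j}\varphi(X_j^{i_j})\prod_{l<j}\frac{\mathbf 1\{i_l\text{ is the parent of }i_{l+1}\}}{p_l^{i_l}}.
\]
Given the past, the draws at step $l$ are independent, and particle $i_{l+1}$ chooses $i_l$ with probability $p_l^{i_l}$. Multiplying the law by the $l$th factor therefore forces this choice and leaves the other draws unchanged. The coordinates drawn along the line are independent with laws $\mu_1,\dots,\mu_j$. Call them $x$ and integrate over them last. The normalized sum is the average over the labels.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sweep}}

Set $B=192Aqd/\eps^2$, so that $N\ge Bdm$. Let $S_j$ be the set of heads of length $j$ that satisfy $0<\pi(x_{\le l})<\infty$ and \eqref{Q} at all indices $l\le j$, and \eqref{Dom} at all cuts $l<j$. For $x\in S_j$ and $l\le j$, define the event
\[
G_l=\{w_n\,\pi(x_{\le n})\le B/N\ \text{ for all }n\le l\}.
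\]
On this event the distinguished particle has a small effect on the pools.

\begin{lemma}
\label{lem:mean}
For $x\in S_j$, $l\le j$, and a function $\varphi\ge0$ of $l$ coordinates,
\[
\E^x[M_l(\varphi)\mathbf 1_{G_l}]\le\int\varphi\,\D\pi_0+\frac BN\sum_{n=1}^l\frac{\varphi^{(n)}(x_{\le n})}{\pi(x_{\le n})}.
\]
\end{lemma}

\begin{proof}
For $l=1$, use $\E^xM_1(\varphi)\le\int\varphi\,\D\pi_0+w_1\varphi(x_1)$. For $l>1$, condition on the labels and the first $l-1$ pools. By \eqref{eq:spine}, these determine $w_l$ and $G_l$. Each of the $N-1$ undistinguished particles of pool $l$ contributes on average
\[
\sum_ip_{l-1}^i\,\frac{W_{l-1}^i}{Np_{l-1}^i}\,\varphi^{(l-1)}(X_{l-1}^i)=\frac1NM_{l-1}(\varphi^{(l-1)}).
\]
The distinguished particle contributes $w_l\varphi(x_{\le l})$. Since $G_l\subset G_{l-1}$,
\[
\E^x[M_l(\varphi)\mathbf 1_{G_l}]\le\E^x[M_{l-1}(\varphi^{(l-1)})\mathbf 1_{G_{l-1}}]+\frac BN\frac{\varphi(x_{\le l})}{\pi(x_{\le l})},
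\]
and induction completes the proof.
\end{proof}

The next lemma shows that this small effect keeps the event $G_j$ likely.

\begin{lemma}
\label{lem:good}
We have $\displaystyle\beta:=\int_{S_j}\pi(x)\,\mathbb P^x(G_j^c)\,\pi_0(\D x)\le\eps^2/16$.
\end{lemma}

\begin{proof}
The event $G_1$ holds because $\pi(x_1)\le q\le B$. Fix $l<j$ and write $\rho_a=\pi(\cdot\mid y_l^a)$, which has integral at most one. Put
\[
\theta_a=\frac{\rho_a(x_{\le l})}{\sum_{a'}\rho_{a'}(x_{\le l})},\qquad R_l=\sum_a\theta_aM_l(\rho_a).
\]
The denominator is at least $m\pi(x_{\le l})/A>0$ by \eqref{Dom}. When $\theta_a>0$, the kernel $K_l(\cdot,y_l^a)$ is a positive multiple of $\rho_a$, so $P_l^{i_l,a}=w_l\rho_a(x_{\le l})/M_l(\rho_a)$. By \eqref{eq:admissible} and Jensen's inequality,
\[
p_l^{i_l}\ge\frac{w_l\pi(x_{\le l})}{6A}\sum_{a:\,\theta_a>0}\frac{\theta_a}{M_l(\rho_a)}\ge\frac{w_l\pi(x_{\le l})}{6AR_l}.
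\]
The old weight $w_l$ now cancels in \eqref{eq:spine}. Together with \eqref{Q}, this gives
\[
w_{l+1}\,\pi(x_{\le l+1})\le6AqR_l/N .
\]
Hence $R_l>B/(6Aq)$ on $G_l\setminus G_{l+1}$.

The $\theta_a$ depend only on $x$ and sum to one. Lemma~\ref{lem:mean} therefore gives
\[
\E^x[R_l\mathbf 1_{G_l}]\le1+\frac BN\sum_{a=1}^m\sum_{n=1}^l\frac{\rho_a^{(n)}(x_{\le n})}{\pi(x_{\le n})}.
\]
Each ratio has integral at most one against $\pi$. The right side thus integrates to at most $1+Bdm/N\le2$. By Markov's inequality, $G_l\setminus G_{l+1}$ contributes at most $12Aq/B$ to $\beta$. Summing over $l$ gives $\beta\le12Aqd/B=\eps^2/16$.
\end{proof}

We state the error bound for every pool, since the generator uses them all.

\begin{lemma}
\label{lem:quadrature}
Let $1\le j\le d$ and $r\ge1$. Write a configuration as $(x,y)$, with $x$ its first $j$ coordinates and $y$ all the others. Let $\delta_j$ be the $\pi$-probability that $x\notin S_j$ or $\pi(x,y)>r\pi(x)\pi(y)$. If $N\ge Bd\max(m,16r\eps^{-2})$, then
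\[
\E\int\bigl|M_j(\pi(\cdot,y))-\pi(y)\bigr|\,\pi_0(\D y)\le2\delta_j+\eps .
\]
\end{lemma}

\begin{proof}
Let $g(x,y)$ equal $\pi(x,y)$ outside the exceptional event and zero on it. Put $\bar g(y)=\int g(x,y)\,\pi_0(\D x)$ and $\hat g(y)=M_j(g(\cdot,y))$. The differences $M_j(\pi(\cdot,y))-\hat g(y)$ and $\pi(y)-\bar g(y)$ are nonnegative, and each has expected integral $\delta_j$. It remains to show that $\E\int|\hat g-\bar g|\,\D\pi_0\le\eps$.

Let $\mathbb Q$ be the measure that draws $(x,y)$ with density $g$ and then the pools from $\mathbb P^x$. Its total mass is $\sigma=1-\delta_j$, and we write $\mathbb Q[\cdot]$ for integration against it. The ratio $R=\hat g(y)/\bar g(y)$ is positive $\mathbb Q$-almost everywhere. Since $\E\hat g=\bar g$, Lemma~\ref{lem:change} gives
\begin{equation}
\E\int|\hat g-\bar g|\,\D\pi_0=2\,\E\int(\hat g-\bar g)_+\,\D\pi_0=2\,\mathbb Q[(1-1/R)_+],\qquad\mathbb Q[1/R]\le\sigma.
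\label{eq:sizebias}
\end{equation}

Integrating $g(x,y)\le r\pi(x)\pi(y)$ over coordinates $n+1,\dots,j$ gives $g^{(n)}(x_{\le n},y)\le r\pi(x_{\le n})\pi(y)$. By Lemma~\ref{lem:mean},
\[
\E^x[R\,\mathbf 1_{G_j}]\le1+\frac{Bdr}N\,\frac{\pi(y)}{\bar g(y)}.
\]
Integration against $g$ yields $\mathbb Q[R\,\mathbf 1_{G_j}]\le\sigma+\eps^2/16$. Lemma~\ref{lem:good} gives $\mathbb Q(G_j)\ge\sigma-\eps^2/16$. Therefore
\[
\mathbb Q[(R+1/R-2)\mathbf 1_{G_j}]\le3\eps^2/16 .
\]
For $R>0$ we have $(1-1/R)_+^2\le R+1/R-2$. Apply Cauchy--Schwarz on $G_j$, and bound $(1-1/R)_+$ by one on its complement:
\[
2\,\mathbb Q[(1-1/R)_+]\le\frac{\sqrt3}2\,\eps+\frac{\eps^2}8\le\eps .
\]
With \eqref{eq:sizebias}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Lemma~\ref{lem:change} gives $\E\hat Z=Z$. Apply Lemma~\ref{lem:quadrature} with $j=d$ and $r=1$. Then $y$ is empty, $\delta_d=\delta$, and $M_d(\pi)=\hat Z/Z$, so $\E|\hat Z/Z-1|\le2\delta+\eps$.

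For a measurable set $T$, the conditional probability of returning a point of $T$ is at least
\[
M_d(f\mathbf 1_T)/Z-(\hat Z/Z-1)_+ .
\]
This is clear if $\hat Z\le Z$, and follows from $M_d(f\mathbf 1_T)\le\hat Z$ otherwise. Taking expectations gives $\tilde\pi(T)\ge\pi(T)-\frac12\E|\hat Z/Z-1|$. This last step uses only Lemma~\ref{lem:change}.
\end{proof}

\section{Proof of accuracy under biased samples}
\label{app:main}

A maximal inequality avoids a factor $d$ in front of $\delta$.

\begin{lemma}
\label{lem:doob}
Let $\pi(S)\ge1-\delta$, and let $\mathcal H_1\subset\dots\subset\mathcal H_n$ be $\sigma$-fields. The set of points of $S$ at which $\pi(S\mid\mathcal H_i)\ge1/2$ for every $i$ has mass at least $1-2\delta$.
\end{lemma}

\begin{proof}
Outside this set, the nonnegative martingale $\pi(S^c\mid\mathcal H_1),\dots,\pi(S^c\mid\mathcal H_n),\mathbf 1_{S^c}$ exceeds $1/2$ at some time. Its mean is at most $\delta$, so Doob's maximal inequality applies.
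\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tails are nested because $s_j$ is nondecreasing. Apply Lemma~\ref{lem:doob} to $S$ and the tails to obtain $S'\subset S$. Apply it again to $S'$ and the heads to obtain $S''\subset S'$, with $\pi(S'')\ge1-4\delta$.

Fix a cut $j$ and the head $x$ of a point of $S''$, omitting a $\pi$-null set. Let $Y$ be the tail of a draw from $\hat\pi$, and put $\sigma(y)=\pi(S\mid y)$. By \eqref{C}, and because $c_j(x,y)\pi(y)=\pi(y\mid x)$,
\begin{align*}
\E\min(c_j(x,Y),r)&\ge\frac1C\int\min(c_j(x,y),r)\,\sigma(y)\,\pi(y)\,\pi_0(\D y)\\
&\ge\frac1{2C}\int\mathbf 1\{c_j(x,y)\le r,\ \sigma(y)\ge\tfrac12\}\,\pi(y\mid x)\,\pi_0(\D y)\\
&\ge\frac{\pi(S'\mid x)}{2C}\ge\frac1{4C}.
\end{align*}
The third inequality holds because both conditions in the indicator are satisfied on $S'$.

The variables $\min(c_j(x,y_j^a),r)$ are independent and lie in $[0,r]$. By the multiplicative Chernoff bound, their average falls below $1/(8C)$ with probability at most $\exp(-m/(32rC))\le\eps/d$. Otherwise \eqref{Dom} holds at this cut with $A=8C$, since $\pi(x\mid y_j^a)=c_j(x,y_j^a)\pi(x)$.

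Let $\delta_*$ be the $\pi$-mass of the points that lie outside $S''$ or violate \eqref{Dom}. It is a function of the anchors. A union bound over the cuts and Fubini's theorem give
\begin{equation}
\E\delta_*\le4\delta+\eps .
\label{eq:deltastar}
\end{equation}
Condition \eqref{Q} holds on $S''$. Apply Theorem~\ref{thm:sweep} with $A=8C$ conditionally on the anchors, and average. The evaluation count is $dNm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generator}]
For nonnegative functions $u,v$ with positive finite integrals $\bar u,\bar v$,
\[
\bar u\,\TV(u/\bar u,v/\bar v)\le\tfrac12\bigl(\|u-v\|_1+|\bar u-\bar v|\bigr)\le\|u-v\|_1 .
\]
If $\bar v$ is zero or infinite, the outer inequality holds with any probability density in place of $v/\bar v$. Couple $\pi$ and $\nu$ one coordinate at a time, starting from $x_d$. Apply the inequality to $u=\pi(\cdot,x_{>j+1})$ and $v=V_j(\cdot,x_{>j+1})/Z$ to bound the probability of a first disagreement at coordinate $j+1$. This gives
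\[
\TV(\nu,\pi)\le\sum_{j=0}^{d-1}\int|V_j(y)/Z-\pi(y)|\,\pi_0(\D y).
\]
The term $j=0$ vanishes. For the others, Lemma~\ref{lem:quadrature} applies with $A=8C$, and $\delta_j\le\delta_*$ because \eqref{I} holds on $S''$. By \eqref{eq:deltastar}, each has expectation at most $8\delta+3\eps$.
\end{proof}

\section{Proof of the lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For $\theta\in\{1,3\}$, let $T$ be a uniformly random subset of $\Omega$ of size $\theta2^d/R$, and let $\mathrm u_T$ be the uniform distribution on it. Take $f=1+R\mathbf 1_T$ and $\hat\pi=(\pi_0+\mathrm u_T)/2$. Then $\pi=(\pi_0+\theta\,\mathrm u_T)/(1+\theta)\le2\hat\pi$. All marginal densities are at least $1/(1+\theta)$, so $c_j\le(1+\theta)(1+R)\le5R$. The two values of $\pi(T)=\theta(1+1/R)/(1+\theta)$ differ by at least $1/4$. Hence the probabilities that the output lies in $T$ differ by at least $1/4-1/5=1/20$.

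Each call can be simulated with at most one membership query to $T$ or one draw from $\mathrm u_T$. Add a final membership query at the output, and assume $n+1\le R$, since otherwise there is nothing to prove. Consider an ideal oracle that does not depend on $\theta$. It answers a draw with a uniform point not seen before, and marks that point. It answers a membership query positively only at marked points.

While the real and ideal transcripts agree, $T$ is conditionally uniform among the sets of its size that are consistent with the transcript. A query at an unseen point is then positive with probability at most $|T|/(2^d-R)\le4/R$. A real draw repeats a marked point with probability at most $R/|T|\le1/R$, and otherwise it is uniform on the unseen points. The transcripts can thus be coupled to differ with probability at most $4(n+1)/R$ for each $\theta$. It follows that $1/20\le8(n+1)/R$.
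\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose $x^*$ uniformly, and let $\mathrm u$ be the point mass at $x^*$. Take $f=1+2^d\mathbf 1_{\{x^*\}}$ and $\hat\pi=(1-1/C)\pi_0+\mathrm u/C$. Then $\pi=(\pi_0+\mathrm u)/2\le C\hat\pi$. At $x^*$, the head and the tail each have probability at least $1/2$, so $c_j\le4$. Elsewhere the density is $1/2$ and the marginal densities are at least $1/2$, so $c_j\le2$.

Add a final query at the output, and couple the run with one that sees $f\equiv1$ and $\hat\pi=\pi_0$. The latter is independent of $x^*$, so each of its queries equals $x^*$ with probability $2^{-d}\le1/C$. Each draw differs with probability at most $1/C$. The real output therefore equals $x^*$ with probability at most $(n+1)/C$. Accuracy requires this probability to be at least $2/5$.
\end{proof}

\section{Proofs for the model problems}
\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
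Fix a cut, write $\pi'=\pi'_j$, and let $c'$ be the ratio \eqref{eq:information} for $\pi'$. Under $\pi'$, conditional expectation maps functions of the tail to functions of the head. It is an $L^2$ contraction of rank at most $k$, with kernel $c'$ relative to the two marginals. Its squared Hilbert--Schmidt norm is $\E_{\pi'}c'$, so $\E_{\pi'}c'\le k$.

On the set $S_0$ where all the dominations hold,
\[
c_j\le\Lambda c'\cdot\frac{\pi'(x)}{\pi(x)}\cdot\frac{\pi'(y)}{\pi(y)}.
\]
The three factors have $\pi$-integrals over $S_0$ at most $\Lambda^2k$, $1$ and $1$. H\"older's inequality gives $\E_\pi[\mathbf 1_{S_0}c_j^{1/3}]\le(\Lambda^2k)^{1/3}$. By Markov's inequality, $\pi(S_0\cap\{c_j>r\})\le\eta/d$. Sum over the cuts.
\end{proof}

For the lattice models we first implement the kernels, and then show that one draw per phase gives \eqref{Dom}.

\begin{lemma}
\label{lem:implementation}
For finite spins or bounded couplings, \eqref{Q} holds with $q=\kappa^4$. For every $\eta\in(0,1)$, the sweep with buffers of width $\Delta$ can be implemented in time $\poly(d,N,m,\log(1/\eta))\,\kappa^{O(\Delta)}$, so that Theorem~\ref{thm:sweep} holds with $\eta$ added to its final bound.
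\end{lemma}

\begin{proof}
For finite spins, every conditional density of one site is at most $\kappa$. For bounded couplings, a set of $t$ sites meets at most $4t$ edges. Its conditional density given all other sites is therefore at most $\kappa^{4t}$, and averaging gives the same bound under any partial conditioning. This proves \eqref{Q}.

A buffer lies in $\Delta+1$ consecutive layers. In a planar graph, $t$ consecutive distance layers induce a subgraph with a tree decomposition of width $O(t)$, computable in polynomial time \citep{baker,eppstein}. In the periodic lattice, each of the $L$ columns has at most $2(\Delta+1)$ buffer sites. For finite spins, dynamic programming on the decomposition, or a product of column transfer matrices, therefore computes $K_j$ exactly in time $\poly(d)\kappa^{O(\Delta)}$.

For bounded couplings we use a product-form estimator \citep{kuntz}. Fix $x,y$ and write $K=K_j(x,y)$. In each column, draw $n=\lceil20L\kappa^{8(\Delta+1)}\rceil$ independent source samples of its buffer sites. Let $\hat K$ be the average of $f(x,\cdot,y)$ over all $n^L$ choices of one sample per column. Interactions involve at most two adjacent columns, so $\hat K$ is the trace of a product of $L$ matrices of size $n\times n$. It is unbiased.

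For a set $J$ of columns, let $\rho_J$ be the conditional density of their buffer sites given $x,y$. Then $\int\rho_J^2\,\D\pi_0\le\sup\rho_J\le\kappa^{8(\Delta+1)|J|}$. Group pairs of choices by the set $J$ of columns in which they agree:
\[
\frac{\E\hat K^2}{K^2}\le\sum_Jn^{-|J|}\int\rho_J^2\,\D\pi_0\le\Bigl(1+\frac1{20L}\Bigr)^L\le e^{1/20}.
\]
By Chebyshev's inequality, $\hat K\notin[K/2,3K/2]$ has probability less than $1/4$. The median of $O(\log(dNm/\eta))$ independent copies lowers this to $\eta/(2dNm)$. Use such a median, with fresh randomness, for every kernel value.

Compare this run with an ideal one in which every estimate outside $[K/2,3K/2]$ is replaced by $K$. The two agree with probability at least $1-\eta/2$. In the ideal run, each estimated $P_j^{i,a}$ is at least a third of the exact one. Conditionally on the auxiliary randomness, its selection rule is therefore admissible, and Appendix~\ref{app:sweep} applies. Lemma~\ref{lem:change} holds for both runs. For both, it gives unbiasedness, the inequality for $\TV$, and $\E|\hat Z/Z-1|=2\,\E(1-\hat Z/Z)_+$. Since $(1-\hat Z/Z)_+\le1$, the two expected errors differ by at most $\eta$.
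\end{proof}

\begin{lemma}
\label{lem:phases}
Assume the hypotheses of Theorem~\ref{thm:lattice}(ii). Use buffers of width $\Delta$, put $\tau=\Gamma d^2e^{-\Delta/\ell}$, and let $t\in(0,1)$. With $A=2m/t^2$, the expected $\pi$-probability that \eqref{Dom} fails is at most $\gamma+2d(\tau+kt)$.
\end{lemma}

\begin{proof}
Independently of the anchors, draw $H$ with probabilities $\omega_h$ and then $X\sim\pi^H$, so that $X\sim\pi$. Let $Y$ be the anchor associated with phase $H$. It suffices to show that, except with the stated probability, $\pi(x\mid y)\ge t^2\pi(x)/2$ at every cut, where $x$ is the head of $X$ and $y$ is the tail of $Y$. This event depends only on $(H,X,Y)$. At the cost of $\gamma$, we may therefore take $X$ and $Y$ to be independent draws from $\pi^H$ given $H$.

Fix a cut. By \eqref{eq:clustering}, the inequality
\[
\pi^H(x,y)\ge\tfrac12\,\pi^H(x)\,\pi^H(y)
\]
fails with probability at most $2\tau$. The inequality $\omega_H\pi^H(x)\ge t\pi(x)$ fails with probability
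\[
\sum_h\int\omega_h\pi^h(x)\,\mathbf 1\{\omega_h\pi^h(x)<t\pi(x)\}\,\pi_0(\D x)\le kt,
\]
and the same holds for $\omega_H\pi^H(y)\ge t\pi(y)$. When all three inequalities hold,
\[
\pi(x\mid y)\ge\frac{\omega_H\pi^H(x,y)}{\pi(y)}\ge\frac t2\,\pi^H(x)\ge\frac{t^2}2\,\pi(x).
\]
A union bound over the cuts completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
For (i), repeat the proof of Theorem~\ref{thm:main}, using Lemma~\ref{lem:implementation} with $\eta=\eps$ in place of Theorem~\ref{thm:sweep}.

For (ii), take $\Delta=\lceil\ell\log(16\Gamma d^3/\eps)\rceil$ and $t=\eps/(16kd)$. By Lemma~\ref{lem:phases}, the expected exceptional mass is at most $\gamma+\eps/4$. Apply Theorem~\ref{thm:sweep} with accuracy $\eps/4$, implemented as in Lemma~\ref{lem:implementation} with $\eta=\eps/4$. Averaging over the anchors gives $\E|\hat Z/Z-1|\le2\gamma+\eps$. The pool size is polynomial in $d,m,k,\kappa$ and $1/\eps$, and $\kappa^{O(\Delta)}=\kappa^{O(1)}(\Gamma d/\eps)^{O(\ell\log\kappa)}$, which gives the running time. In both parts, the bound on $\E\,\TV(\tilde\pi,\pi)$ follows by averaging the first inequality of Theorem~\ref{thm:sweep}.
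\end{proof}

\end{document}
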